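# Distribution-free Certificates for Learning Enabled Optimization with the Least Possible Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stopping rule for a stochastic program needs an estimate of the optimal value. The standard estimate from $k$ scenarios has a bias of order $k^{-1/2}$, which no amount of replication removes. This paper determines how far that bias can be reduced for convex Lipschitz costs in $n$ decision variables, with no assumption on the distribution, on differentiability or on curvature. The answer is $\min\{k^{-1/2},\sqrt n/k\}$, up to a factor $\sqrt{\log k}$. We also determine the trade-off between bias and variance. The main step reduces any such program to logarithmically many estimates of a mean vector and about $\sqrt n/\varepsilon$ further scenarios. For models with predictors, we obtain an in-sample stopping rule and the minimax accuracy, up to constants independent of $n$, with which the optimality gap of a policy can be certified from $N$ observations. Certification has a faster rate than learning precisely when $n=o(\log N)$.

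**Keywords:** stopping rule, optimality gap, bias reduction, sample average approximation, non-parametric estimation, coefficient of prescriptiveness

## 1 Introduction

Given a predictor $Z$ and a response $W$, the model of Bertsimas and Kallus [7] asks for

$$c^*(z)=\min_{x\in X} f(x,z),\qquad f(x,z)=\mathbb E[F(x,W)\mid Z=z]. \tag{1}$$

Diao and Sen [13] solve (1) by a first-order method, LEON, which uses a fixed number $k$ of nearest neighbors from each batch of data. They prove asymptotic convergence. They leave open an in-sample stopping rule and an assessment of performance across all values of the predictor. Later work gives rates and generalization bounds for kernel methods [10, 27].

Both open questions concern the optimality gap of a policy $\pi$,

$$\operatorname{gap}(\pi)=\mathbb E F(\pi(Z),W)-V^*,\qquad V^*=\mathbb E\,c^*(Z). \tag{2}$$

The first term is an ordinary expectation, so the difficulty lies in $V^*$. The usual approach is to solve many sample average approximations (SAA) and average their values [4, 22]. Here one would solve one such problem in each neighborhood of the predictor space. Averaging removes their noise but leaves their bias.

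**Example 1.** Let $X=[-1,1]$ and $F(x,w)=xw$, and let $W=\pm1$ have mean $\mu$. The optimal value is $-|\mu|$. At $\mu=0$, the SAA value from $k$ scenarios has bias about $\sqrt{2/(\pi k)}$. The possible expectations of estimators are exactly the polynomials in $\mu$ of degree at most $k$. By Bernstein's theorem [6], the least worst-case bias is therefore about $0.28/k$. For $k=20$, the value used in [13], these biases are $0.176$ and $0.014$.

The example depends on a single unknown number. The optimal value of a general program is a nonsmooth function of an entire distribution. Does the improvement survive, and what does it cost in variance?

We show that it survives for every convex Lipschitz program. If the mean squared error may exceed that of SAA by a factor of order $e^K$, the least worst-case bias has order

$$\min\Big\{\frac1{\sqrt k},\ \sqrt{\frac n{kK}}+\frac{\sqrt n}{k}\Big\}. \tag{3}$$

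This is Theorem 2. It is sharp up to universal constants for $K\le k/\log(2k)$, and up to a further factor $\sqrt{\log(2k)}$ otherwise. It has two consequences for (1).

- For $d$ predictors and Hölder continuity of order $p$ in the mean, the minimax error for $V^*$ and for $\operatorname{gap}(\pi)$ has order $\big(N\max\{1,n^{-1}\log N\}\big)^{-p/(2p+d)}$. An in-sample stopping rule attains this accuracy (Theorem 3 and Corollary 1).
- For a predictor with $M$ equally likely values and no continuity at all, accuracy $\varepsilon\le n^{-1/2}$ takes $M^{1-\tilde\Theta(\varepsilon/\sqrt n)}$ observations as $M\to\infty$ (Corollary 2). A policy can thus be certified before most values of the predictor have been seen.

General validation bounds in stochastic programming have accuracy $k^{-1/2}$ [16, 20]. Jackknife corrections [23] are designed around an expansion of the bias. Yang and Yuan [29] study local minimax risk for linear costs. Polynomial approximation and moment matching give results like Example 1 for specific functionals, notably $L_1$ norms [9, 17, 21] and populations of binomial parameters [28]. For Example 1, the rate in Theorem 3 is the analogue of that of Han, Jiao and Mukherjee [17]. The closest result for general convex costs that we know of is quantum. Sidford and Zhang [26] optimize with $\tilde O(n^{3/2}/\varepsilon)$ queries, which through the polynomial method [5] points to a bias of order $n^{3/2}/k$. Their lower bound concerns quantum queries and does not cover arbitrary estimators.

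Several ingredients are borrowed.

- The split of a cost into an affine part and a non-negative remainder follows Carmon, Livni and Yehudayoff [11]. Correcting a small sample by an accurate gradient is familiar for smooth, strongly convex problems [25].
- Noisy gradient descent and its generalization property come from differential privacy [3, 14].
- Lemma 4 is a classical counterpart of quantum gradient and mean estimation [12, 18], implemented with the Poisson product estimator [8].
- The lower bound combines moment matching with a packing construction like Feldman's [15].

The principal new step is Lemma 3. It shows that a constant level of privacy makes the remainder contract geometrically, without smoothness or curvature.

Section 2 gives the setting and an update rule, and Section 3 proves the reduction to mean estimation. Section 4 establishes (3), and Section 5 applies it to (1). Proofs of the supporting lemmas are in the Appendix.

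## 2 Mathematical Setting for Certification

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for projection onto $X$, and $[u]_t$ for the projection of a real number $u$ onto $[-t,t]$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise. A *problem* is a known pair $(X,F)$ satisfying the first two assumptions below. The other two are used only in Section 5.

**(A1)** (Feasible region) $X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$.

**(A2)** (Convex costs) $F$ is Borel and $|F|\le1$. Each $F(\cdot,w)$ is convex, with a jointly Borel choice of subgradient satisfying $\|G(x,w)\|\le1$.

**(A3)** (Data) The pairs $(Z_i,W_i)$ are i.i.d., and $Z\in[0,1]^d$.

**(A4)** (Hölder continuity in the mean) For given $p\in(0,1]$ and $L>0$, there is a function $H\ge0$ with $\mathbb EH(Z)\le L$ such that
$$|f(x,z)-f(x,z')|\le\big(H(z)+H(z')\big)\|z-z'\|^p$$
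for all $x\in X$ and all $z,z'$ in a set of probability one.

The unit bounds are normalizations. No density is required. The continuity assumption of [13] corresponds to constant $H$.

For a law $P$ of $W$, put $f_P(x)=\mathbb E_PF(x,W)$ and $V(P)=\min_Xf_P$. A *scenario* is an independent draw from $P$.

**Lemma 1.** *The SAA optimal value $\hat V$ from $m$ scenarios satisfies $|\mathbb E\hat V-V(P)|\le2/\sqrt m$ and $\mathbb E(\hat V-V(P))^2\le5/m$.*

*Proof.* See the Appendix. ∎

**Definition 1.** Let $K\in[1,\infty]$. A possibly randomized estimator $T$ using $k$ scenarios is *$K$-admissible* if, for every $P$, it is integrable and
$$\mathbb E_P(T-V(P))^2\le 1100\,e^K/k.$$
The least possible bias is
$$b_n(k,K)=\sup_{(X,F)}\ \inf_{T\ K\text{-admissible}}\ \sup_P\,|\mathbb E_PT-V(P)|.$$

A list $x_1,\dots,x_J\in X$ defines a *cut rule* $\ell$. It assigns to every $w$ the affine minorant

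$$\ell_w(x)=\frac1J\sum_{t=1}^J\big[F(x_t,w)+\langle G(x_t,w),x-x_t\rangle\big].$$

The slope $g_\ell(w)$ of $\ell_w$ has norm at most one. The remainder $B_\ell(x,w)=F(x,w)-\ell_w(x)$ lies in $[0,4]$. Fix a minimizer $x^*$ of $f_P$ and put

$$\mu(\ell)=\mathbb E_Pg_\ell(W),\qquad \gamma(\ell)=\mathbb E_PB_\ell(x^*,W).$$

The following rule improves a cut rule, given an estimate of its mean slope.

> **Cut Update Rule**
>
> Inputs: a cut rule $\ell$, a vector $y$ with $\|y\|\le1$, and fresh scenarios $W_1,\dots,W_m$.
>
> 1. (Parameters) Fix $x_1\in X$. Set $\sigma=30\sqrt{\log(2m)}$ and $\eta=2/(m\sqrt{16+n\sigma^2})$.
> 2. (Noisy descent) For $t=1,\dots,m^2$, draw an independent $\xi_t\sim N(0,I_n)$ and set
> $$u_t=y+\frac3{2m}\sum_{i=1}^m\big(G(x_t,W_i)-g_\ell(W_i)\big)+\sigma\xi_t,\qquad x_{t+1}=\Pi_X(x_t-\eta u_t).$$
> 3. (Output) Return the cut rule $\ell'$ defined by $\mathbf x=(x_1,\dots,x_{m^2})$ and the average $\bar x$ of these points.

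## 3 Algorithmic Setting for Certification

The complete algorithm applies the update to samples of geometrically increasing size.

> **Cut Refinement**
>
> 1. (Initialization) Given $m\ge1$, set $R=\lceil\log_2(2m)\rceil$ and $m_r=\lceil m(2/3)^{R-r}\rceil$. Choose any cut rule $\ell_0$.
> 2. (Refinement) For $r=1,\dots,R$, obtain an estimate $y_r$ of $\mu(\ell_{r-1})$ in the unit ball. Then apply the Cut Update Rule with $m_r$ fresh scenarios to get $\ell_r$ and $\bar x_r$.
> 3. (Output) Return $\bar x_R$.

The updates use $\sum_rm_r\le3m+R\le4m$ scenarios.

The noise and the factor $3/2$ serve one purpose. They make the sampled remainder an upper bound for the true remainder in expectation, with an additive error of order $1/m$ rather than $1/\sqrt m$.

**Lemma 2** (Multiplicative generalization)**.** *Fix $\ell$ and $y$ in the Cut Update Rule, and let $W'$ be a further independent scenario. For every Borel $\varphi$ with values in $[0,4]$,*
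$$\mathbb E\varphi(\mathbf x,W')\le\frac3{2m}\sum_{i=1}^m\mathbb E\varphi(\mathbf x,W_i)+\frac2m.$$

*Proof.* See the Appendix. ∎

**Lemma 3** (Sufficient reduction)**.** *For fixed $\ell$ and $y$, the Cut Update Rule satisfies*
$$\mathbb E\big[f_P(\bar x)-V(P)+\gamma(\ell')\big]\le\frac12\gamma(\ell)+2\|y-\mu(\ell)\|+\frac{75\sqrt{n\log(2m)}}m.$$

*Proof.* Non-expansiveness of the projection gives
$$\sum_t\langle u_t,x_t-x^*\rangle\le\frac2\eta+\frac\eta2\sum_t\|u_t\|^2.$$
The vector $\bar u_t=u_t-\sigma\xi_t$ has norm at most $4$, and $\xi_t$ is independent of $(x_t,\bar u_t)$. Hence $\mathbb E\|u_t\|^2\le16+n\sigma^2$, and

$$\frac1{m^2}\,\mathbb E\sum_t\langle\bar u_t,x_t-x^*\rangle\le\frac{2\sqrt{16+n\sigma^2}}m\le\frac{8+60\sqrt{n\log(2m)}}m. \tag{4}$$

We bound the left side from below. For every $w$, convexity gives

$$\begin{aligned}
\frac1{m^2}\sum_t\langle G(x_t,w)-g_\ell(w),x_t-x^*\rangle
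&=\frac1{m^2}\sum_tF(x_t,w)-\ell'_w(x^*)-\ell_w(\bar x)+\ell_w(x^*)\\
&\ge B_\ell(\bar x,w)+B_{\ell'}(x^*,w)-B_\ell(x^*,w).
\end{aligned}$$

Put $w=W_i$, multiply by $3/(2m)$, sum over $i$, and apply Lemma 2 to each of the first two terms. The sampled part of $\bar u_t$ thus contributes at least

$$\mathbb EB_\ell(\bar x,W')+\mathbb E\gamma(\ell')-\tfrac32\gamma(\ell)-4/m \tag{5}$$

to the left side of (4). Since $\langle\mu(\ell),x-x^*\rangle=\mathbb E_P[\ell_W(x)-\ell_W(x^*)]$ for every $x$, the vector $y$ contributes at least

$$\mathbb Ef_P(\bar x)-V(P)-\mathbb EB_\ell(\bar x,W')+\gamma(\ell)-2\|y-\mu(\ell)\|. \tag{6}$$

Add (5) and (6), compare with (4), and use $12\le15\sqrt{n\log(2m)}$. ∎

**Theorem 1** (Reduction to mean estimation)**.** *Suppose **A1** and **A2** hold, and that $\mathbb E\|y_r-\mu(\ell_{r-1})\|\le(3/2)^{R-r}\varepsilon$ for each $r$. Then Cut Refinement satisfies*
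$$\mathbb Ef_P(\bar x_R)-V(P)\le8\varepsilon+\frac{303\sqrt{n\log(2m)}}m.$$

*Proof.* Put $a_r=\mathbb E[f_P(\bar x_r)-V(P)+\gamma(\ell_r)]$ for $r\ge1$, and $a_0=4$. Then $\mathbb E\gamma(\ell_r)\le a_r$. Applying Lemma 3 conditionally on the past gives
$$a_r\le\tfrac12a_{r-1}+(3/2)^{R-r}\Big(2\varepsilon+75\sqrt{n\log(2m)}/m\Big).$$
Iterate, using $\sum_{j\ge0}(3/4)^j=4$ and $4\cdot2^{-R}\le2/m$. Finally drop $\gamma(\ell_R)\ge0$. ∎

The sampling error of order $m^{-1/2}$ is now confined to the estimates $y_r$. It remains to treat the mean of a bounded random vector.

## 4 Optimal Value Estimation with Signed Weights

No estimator finds a mean from $m$ scenarios with worst-case error $o(m^{-1/2})$. With signed weights, however, one can reproduce in expectation the behavior of a more accurate, fictitious estimator.

**Definition 2.** Let $Q_P(\cdot\mid s)$ be a Markov kernel that may depend on $P$. A *weighted realization of cost $K$* is a procedure that does not know $P$ and, from an input $s$ and fresh scenarios, returns an output $s'$ and a real weight $\Lambda$ such that
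$$\mathbb E[\Lambda\,a(s')]=\int a\,dQ_P(\cdot\mid s),\qquad\mathbb E\Lambda^2\le e^K$$
for all $P$, all $s$ and all bounded Borel $a$.

An ordinary randomized step realizes itself with weight one and cost zero. By successive conditioning, a composition of kernels is realized by composing the procedures and multiplying the weights. The costs add.

Put
$$\beta(m,K)=\sqrt{\frac n{mK}}+\frac{\sqrt{n\log(2m)}}m.$$

**Lemma 4** (Mean estimation)**.** *Let $m\ge1$ and $K>0$. Given a Borel map $g$ into the unit ball of $\mathbb R^n$, there is a probability law $Q_P$ on that ball with*
$$\int\|y-\mathbb E_Pg\|\,dQ_P(y)\le68\,\beta(m,K).$$
*It has a weighted realization of cost $41K$ that uses at most $m+J$ scenarios, where $J$ is an independent Poisson variable of mean $m$.*

*Proof.* See the Appendix. ∎

All the lower bounds come from one family of linear programs.

**Lemma 5** (Nearly indistinguishable programs)**.** *Let $n,D\ge1$ be integers, let $a\in(0,1]$, and put $n'=\min\{n,D\}$. There are a problem with $0\in X$ and $F(0,\cdot)=0$, laws $P_\theta$ on a common finite set, priors $\nu_0,\nu_1$ on $\theta$, and a number $\Delta$ with $ca\sqrt{n'}/D\le\Delta\le a\sqrt{n'}/D$, such that the following hold.*

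*(1) $\int V(P_\theta)\,d\nu_0-\int V(P_\theta)\,d\nu_1\ge\Delta/16$.*

*(2) The function $A(\theta)=\max_X|f_{P_\theta}|$ satisfies $A\le a/\sqrt{n'}$ and $\int A\,d\nu_i\le\Delta$ for $i=0,1$.*

*(3) The law $P_0$ is uniform and $V(P_0)=0$. For every $m$, the densities $\mathcal L_i$ of $\int P_\theta^{\otimes m}d\nu_i$ with respect to $P_0^{\otimes m}$ satisfy*
$$\mathbb E_{P_0}(\mathcal L_1-\mathcal L_0)^2\le4\sum_{j>D}\binom mj a^{2j}.$$

*Proof.* See the Appendix. ∎

**Theorem 2** (Least possible bias)**.** *For all $n,k\ge1$ and $K\in[1,\infty]$,*
$$c\min\Big\{\frac1{\sqrt k},\sqrt{\frac n{kK}}+\frac{\sqrt n}k\Big\}\le b_n(k,K)\le C\min\Big\{\frac1{\sqrt k},\sqrt{\frac n{kK}}+\frac{\sqrt{n\log(2k)}}k\Big\}.$$

*Proof of the upper bound.* SAA is admissible and has bias at most $2/\sqrt k$, so it suffices to attain bias $C\beta(k,K)$. Put $m=\lfloor k/50\rfloor$ and $K_0=\min\{K/125,m/4\}$. If $K_0<n$, then $K<125n$ or $k<200n$, and SAA already suffices. Assume therefore that $K_0\ge n$.

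Consider the *ideal* run of Cut Refinement in which $y_r$ is drawn from the law of Lemma 4, with $g=g_{\ell_{r-1}}$ and parameters $m_r$ and $K_0(2/3)^{R-r}$. Write $\mathbb E^\circ$ for expectation in this run. Theorem 1 applies with $\varepsilon=68\beta(m,K_0)$. Hence $\delta=f_P(\bar x_R)-V(P)\ge0$ satisfies
$$\mathbb E^\circ\delta\le C\beta(m,K_0).$$
The ideal run has a weighted realization $(\bar x_R,\Lambda)$ of cost at most $123K_0$.

From two further independent samples of size $m$, form the SAA value $\hat V$ and a sample average function $\hat f$. Set

$$T=\hat V+\Lambda\,\big[\hat f(\bar x_R)-\hat V\big]_t,\qquad t=\sqrt{K_0/(nm)}\le1. \tag{7}$$

In the ideal run, put $\zeta=\hat f(\bar x_R)-f_P(\bar x_R)+V(P)-\hat V$. Then $\mathbb E^\circ(\hat V+\zeta)=V(P)$, and $\mathbb E^\circ\zeta^2\le6/m$ by Lemma 1. Definition 2 gives $\mathbb ET=\mathbb E^\circ(\hat V+[\zeta+\delta]_t)$. Since $|[\zeta+\delta]_t-\zeta|\le\delta+\zeta^2/t$,
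$$|\mathbb ET-V(P)|\le\mathbb E^\circ\delta+\frac6{mt}\le C\beta(m,K_0)\le C\beta(k,K).$$

The procedure uses at most $10m$ scenarios plus a Poisson number of mean at most $4m$. Draw the Poisson counts first, and replace $\Lambda$ by zero if their sum exceeds $40m$. Then at most $k$ scenarios are used. The exceptional event has probability at most $(e/10)^{40m}\le e^{-52m}$. By Cauchy–Schwarz, the expectation changes by at most $(e^{123K_0}e^{-52m})^{1/2}\le e^{-10m}$, which is at most $C\beta(k,K)$. Finally,
$$\mathbb E(T-V(P))^2\le\frac{10}m+2t^2e^{123K_0}\le\frac{11e^K}m\le\frac{1100e^K}k.\qquad∎$$

*Proof of the lower bound.* Apply Lemma 5 with $D=\min\{k,\lceil C_1K\rceil\}$ and $a^2=D/(8k)$, where $C_1$ is a large constant. Then $\Delta\ge c\sqrt{n'/(kD)}$, which is at least a constant times the claimed bound.

Let $T$ be admissible with worst-case bias $b$. Part (1) gives
$$\Delta/16\le2b+|\mathbb E_{P_0}[T(\mathcal L_1-\mathcal L_0)]|.$$
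If $D=k$, the last term vanishes by part (3). Otherwise, use $\binom kja^{2j}\le(eD/(8j))^j\le2^{-j}$ for $j>D$. By Cauchy–Schwarz and $V(P_0)=0$, the last term is at most $2^{1-D/2}\sqrt{1100e^K/k}$. Since $\Delta\ge c/\sqrt{kD}$ and $D\ge C_1K$, this is at most $\Delta/32$ when $C_1$ is large. In both cases $b\ge\Delta/64$. ∎

With $K=\infty$, the theorem says that bias $\varepsilon$ requires $\tilde\Theta(\min\{\varepsilon^{-2},\sqrt n/\varepsilon\})$ scenarios per replication. It also says that the exponential variance of (7) is unavoidable. Reducing the bias to $k^{-1/2}/s$, for large $s$, multiplies the worst-case mean squared error by at least $\exp(cns^2)$.

## 5 Certificates with Non-parametric Estimation

A large variance is affordable in (2), because $V^*$ is an average over many neighborhoods. For $N\ge3$, put
$$\Gamma=\max\Big\{1,\frac{\log N}n\Big\},\qquad r_N=(N\Gamma)^{-p/(2p+d)},\qquad\kappa=\frac d{2(2p+d)}.$$
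Since $r_N\ge N^{\kappa-1/2}/\sqrt{\log N}$, we have $N^{(\kappa-1)/2}=o(r_N)$ uniformly in $n$. In Theorem 3 and Corollary 1, constants may depend on $d,p,L$, but not on $n$.

**Theorem 3** (Minimax accuracy)**.** *Suppose **A1**–**A4** hold.*

*(1) There is an estimator $\hat V_N$ with $\hat V_N-V^*=b+\xi$, where $|b|\le Cr_N$ almost surely and $\mathbb E\xi^2\le CN^{\kappa-1}$. In particular, its root mean squared error is at most $Cr_N$.*

*(2) For all $n$ and all $N\ge N_0(d,p,L)$, there is a problem on which every estimator of $V^*$ errs by at least $cr_N$ with probability at least $1/3$, for some distribution satisfying **A3** and **A4**.*

*Proof of (1).* Divide $[0,1]^d$ into $M=h^{-d}$ cubes, where $1/h=\lceil(N\Gamma)^{1/(2p+d)}\rceil$. Let cube $j$ have probability $q_j$ and contain $N_j$ observations. Let $P_j$ be the law of $W$ given that $Z$ lies in it. By **A4**,
$$\Big|\sum_jq_jV(P_j)-V^*\Big|\le2L(\sqrt d\,h)^p\le Cr_N.$$

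Given the counts, the responses in different cubes are independent samples from the laws $P_j$. In each occupied cube, compute the estimator $T_j$ of Theorem 2 with $K=1+\kappa\log N$. Put
$$\hat V_N=\sum_j\frac{N_j}NT_j.$$

The conditional bias of $T_j$ is at most $C[(N_j\Gamma)^{-1/2}+(\log N)/N_j]$. To see this, use the first bound in the minimum of Theorem 2 if $\Gamma=1$, and the second if $n<\log N$. The weighted sum of these biases is at most
$$C\Big(\sqrt{\frac M{N\Gamma}}+\frac{M\log N}N\Big)\le C(r_N+r_N^2\log^2N)\le Cr_N.$$

The remaining error is
$$\xi=\sum_j\frac{N_j}N\big(T_j-\mathbb E[T_j\mid N_j]\big)+\sum_j\Big(\frac{N_j}N-q_j\Big)V(P_j).$$
By admissibility, the first sum has second moment at most $1100e^K/N$. The second has second moment at most $1/N$. ∎

*Proof of (2).* Take $1/h=\lfloor c_1(N\Gamma)^{1/(2p+d)}\rfloor$ with $c_1$ small, and put $M=h^{-d}$ and $m=N/M$. Apply Lemma 5 with $D=\lceil4\log N\rceil$ and $a^2=D/(8m)$, which is at most one for large $N$. Since $D/n'\asymp\Gamma$, we have $\Delta\asymp(Nh^d\Gamma)^{-1/2}$, with universal implied constants. Choose $c_1$ so that
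$$2\Delta(2/h)^p\le L. \tag{8}$$
For this fixed $c_1$, we have $\Delta\ge cr_N$.

Let $Z$ be uniform on the union of the central subcubes of side $h/2$. Under hypothesis $i\in\{0,1\}$, draw $\theta_1,\dots,\theta_M$ independently from $\nu_i$, and let $W$ have law $P_{\theta_j}$ on subcube $j$. The subcubes are at least $h/2$ apart. Hence the inequality in **A4** holds with $H=A(\theta_j)(2/h)^p$ on subcube $j$.

By Lemma 5(2), both $A(\theta_j)$ and $V(P_{\theta_j})$ have variance at most $CD\Delta^2$. Also $M/D\to\infty$. Chebyshev's inequality and (8) show that, with probability $1-o(1)$,
$$\mathbb EH(Z)\le L\qquad\text{and}\qquad|V^*-v_i|\le\Delta/64,\quad\text{where } v_i=\int V(P_\theta)\,d\nu_i.$$

The predictors have the same law under both hypotheses. Condition on them and sum total variation distances over the subcubes. By Lemma 5(3), Jensen's inequality and $\mathbb E\binom{N_j}s\le m^s/s!$, the distance between the two laws of the data is at most
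$$M\Big(\sum_{s>D}\frac{(ma^2)^s}{s!}\Big)^{1/2}\le M2^{-D/2}=o(1).$$
All these $o(1)$ terms are uniform in $n$.

Suppose an estimator always erred by less than $\Delta/64$ with probability greater than $2/3$. Since $v_0-v_1\ge\Delta/16$, comparing it with $(v_0+v_1)/2$ would give a test whose two error probabilities sum to at most $2/3+o(1)$. This contradicts the bound on the distance. ∎

Learning a policy has minimax gap of order $N^{-p/(2p+d)}$. The lower bound holds already for the costs of Example 1, which describe binary classification [1]. Projected stochastic gradient descent within each cube attains it. Thus certification has the faster rate exactly when $n=o(\log N)$.

Now let the data arrive in batches of sizes $N_l=2^{l+1}$, $l\ge1$. Let $\pi_l$ be any policy computed from the earlier batches, by LEON or otherwise. Let $\hat\Delta_l$ be the average of $F(\pi_l(Z_i),W_i)$ over batch $l$, minus the estimate $\hat V_{N_l}$ from that batch. The same batch may then be used for training, so no data are set aside.

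**Corollary 1** (In-sample stopping rule)**.** *Suppose **A1**–**A4** hold. For $\alpha\in(0,1)$, put*
$$w_l=C\big(r_{N_l}+l\,\alpha^{-1/2}N_l^{(\kappa-1)/2}\big).$$
*With probability at least $1-\alpha$, we have $|\hat\Delta_l-\operatorname{gap}(\pi_l)|\le w_l$ for all $l$. On this event, stopping when $\hat\Delta_l+w_l\le\varepsilon$ returns an $\varepsilon$-optimal policy, and does so no later than the first $l$ with $\operatorname{gap}(\pi_l)\le\varepsilon-2w_l$.*

*Conversely, for $N\ge N_0$ there are a problem and a fixed policy with the following property. Every upper bound on its gap from $N$ observations that is valid at level $0.9$ under **A3** and **A4** exceeds the gap by $cr_N$ with probability at least $1/2$, for some such distribution.*

*Proof.* Given the earlier batches, the average cost of $\pi_l$ is unbiased and has variance at most $1/N_l$. Theorem 3(1) and Chebyshev's inequality bound the failure probability in batch $l$ by $\alpha/(2l^2)$. Sum over $l$.

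For the converse, use the construction in Theorem 3(2) and the policy $\pi\equiv0$, whose gap is $-V^*$. Under hypothesis $1$, a valid bound is at least $-v_1-\Delta/64$ with probability at least $0.9-o(1)$. The same then holds under hypothesis $0$. There the gap is at most $-v_0+\Delta/64$ with probability $1-o(1)$, so the excess is at least $\Delta/32$. ∎

The largest attainable coefficient of prescriptiveness [7] is $(V_0-V^*)/(V_0-V_1)$, where $V_0=\min_x\mathbb EF(x,W)$ and $V_1=\mathbb E\min_xF(x,W)$. Both $V_0$ and $V_1$ can be estimated at rate $N^{-1/2}$. The coefficient can therefore be estimated at rate $r_N$ when its denominator is bounded away from zero.

For continuous predictors, some regularity assumption is unavoidable in inference of this kind; compare [2]. For categorical predictors none is needed. Let $Z$ be uniform on $M$ values. Let $N^*(M,\varepsilon)$ be the least sample size that suffices, for every problem in dimension $n$, to estimate $V^*$ within $\varepsilon$ with probability $2/3$ under all conditional laws.

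**Corollary 2** (Categorical predictors)**.** *Put $k_\varepsilon=\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}$. For $\varepsilon$ below a universal constant,*
$$1-\frac C{k_\varepsilon}\le\liminf_{M\to\infty}\frac{\log N^*}{\log M}\le\limsup_{M\to\infty}\frac{\log N^*}{\log M}\le1-\frac c{k_\varepsilon\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* Take $K=k=\lceil Ck_\varepsilon\sqrt{\log(1/\varepsilon)}\rceil$. Theorem 2 gives an estimator with bias at most $\varepsilon/2$ and a variance bound independent of $M$. Sample until some value of $Z$ has occurred $k$ times, and apply the estimator to its responses. By symmetry that value is uniform, so the expectation is within $\varepsilon/2$ of $V^*$. For fixed $k$, the expected waiting time is $O(M^{1-1/k})$ [19]. Average enough independent repetitions; their number does not depend on $M$. The inequalities of Chebyshev and Markov give the upper bound.

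For the lower bound, apply Lemma 5 with $a=1$ and $D=\lfloor ck_\varepsilon\rfloor$, so that $\Delta/16\ge3\varepsilon$. Draw the $M$ conditional laws independently from $\nu_0$ or from $\nu_1$. As $M\to\infty$, the value $V^*$ concentrates at one of two numbers at least $3\varepsilon$ apart. If $N\le M^{1-1/D}$, the probability that some value of $Z$ occurs more than $D$ times is at most $M(N/M)^{D+1}\to0$. Outside this event, the two laws of the data agree by Lemma 5(3). ∎

## 6 Conclusions

The $k^{-1/2}$ bias of sample average approximation can be reduced to nearly $\sqrt n/k$ for every convex Lipschitz program, and no further in the worst case. The price in variance determines how accurately a policy for (1) can be certified. When $n\ge\log N$, averaging local SAA values is already rate-optimal. When $n=o(\log N)$, signed weights achieve a faster rate.

Three limitations remain. First, the bounds in Theorem 2 differ by up to $\sqrt{\log(2k)}$ when $K>k/\log(2k)$. Second, Theorem 3 is sharp under **A4**, but its logarithmic factor need not be sharp for the smaller class with constant $H$. For that class, replacing (8) by $(a/\sqrt{n'})(2/h)^p\le L$ gives the lower bound $cN^{-p/(2p+d)}\Gamma^{-(p+d)/(2p+d)}$, so the threshold $n\asymp\log N$ is unchanged. Third, the constants are large, and we make no claim about the numerical performance of (7).

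## Appendix

### Proof of Lemma 1

Clearly $\mathbb E\hat V\le V(P)$. Run projected subgradient descent once through the sample with step $2/\sqrt m$. Its iterates satisfy
$$\frac1m\sum_iF(x_i,W_i)\le\hat V+\frac2{\sqrt m}.$$
Each $x_i$ is independent of $W_i$, so the left side has expectation at least $V(P)$. Changing one scenario changes $\hat V$ by at most $2/m$. The Efron–Stein inequality gives $\operatorname{Var}\hat V\le1/m$. ∎

### Proof of Lemma 2

Fix $i$ and condition on $W_1,\dots,W_m,W'$. Let $Q$ be the law of $(u_t)$, and let $Q'$ be its law when $W_i$ is replaced by $W'$. Given the same past values of $u$, the two means of $u_t$ differ by at most $6/m$. Hence, under $Q'$,
$$\log\frac{dQ'}{dQ}=\sum_t\Big(\langle a_t,\xi_t\rangle+\tfrac12\|a_t\|^2\Big),$$
where the $a_t$ are predictable and
$$\sum_t\|a_t\|^2\le\tau^2:=\frac{36}{\sigma^2}=\frac1{25\log(2m)}.$$
The martingale part exceeds $s>0$ with probability at most $e^{-s^2/(2\tau^2)}$. Since $\log(3/2)-\tau^2/2\ge0.3$, we get $Q'(dQ'/dQ>3/2)\le1/(2m)$. The list $\mathbf x$ is a fixed function of $(u_t)$, so
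$$\mathbb E_{Q'}\varphi(\mathbf x,W_i)\le\tfrac32\mathbb E_Q\varphi(\mathbf x,W_i)+2/m.$$
After averaging over the scenarios, the left side equals $\mathbb E\varphi(\mathbf x,W')$ by exchangeability. Now average over $i$. ∎

### Proof of Lemma 4

Replace $K$ by $\min\{K,m/(128\log(2m))\}$. It suffices to obtain error $6\varepsilon$, where $\varepsilon=\sqrt{n/(mK)}$ for this new $K$. If $K<n$, the sample mean does so at cost zero. Assume $K\ge n$, so that $\varepsilon\le m^{-1/2}$. Put
$$\mu=\mathbb E_Pg,\qquad s=\sqrt{mK},\qquad b=2s\sqrt{\log(2m)},\qquad\rho=\frac1{m\varepsilon}.$$
Then $s\le m$ and $32b^2\le m^2$.

*Step 1: the law $Q_P$.* From $m$ pilot scenarios, form the averages $\hat\mu$ of $g$ and $\hat\Sigma$ of $gg^\top$. Note that $\operatorname{tr}\hat\Sigma\le1$. Let $\phi_s$ be the density of $N(0,s^2I_n)$, and put
$$\chi_0(\omega)=\Big(2-\sqrt{\omega^\top\hat\Sigma\omega}\,/s\Big)_+,\qquad\chi=\frac{\chi_0}{\|\chi_0\|_{L^2(\phi_s)}},\qquad\psi=\chi\sqrt{\phi_s}.$$
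Jensen's inequality gives $\int\chi_0\phi_s\ge1$. Hence $0\le\chi\le2$ and $\|\nabla\chi\|\le1/s$ almost everywhere. It follows that $\int\psi^2=1$ and
$$\int\|\nabla\psi\|^2=\int\Big\|\nabla\chi-\frac{\chi\,\omega}{2s^2}\Big\|^2\phi_s\le\frac2{s^2}+\frac{2n}{s^2}\le4\varepsilon^2.$$

Let $c_\omega(w)=[\langle\omega,g(w)\rangle]_b$ and $\vartheta(\omega)=\mathbb E_Pc_\omega(W)$. By Plancherel's theorem,
$$q(y)=(2\pi)^{-n}\Big|\int\psi(\omega)\,e^{\mathrm i\vartheta(\omega)-\mathrm i\langle\omega,y\rangle}\,d\omega\Big|^2 \tag{9}$$
is a probability density. Applying the same theorem to the gradient of $\psi e^{\mathrm i(\vartheta-\langle\cdot,\mu\rangle)}$ gives
$$\int\|y-\mu\|^2q(y)\,dy=\int\|\nabla\psi\|^2+\int\psi^2\|\nabla\vartheta-\mu\|^2.$$
For almost every $\omega$, we have $\|\nabla\vartheta(\omega)-\mu\|\le P(|\langle\omega,g\rangle|>b)\le1$. Since $\psi^2\le4\phi_s$, the last integral is at most $8e^{-b^2/(2s^2)}=2/m^2\le2\varepsilon^2$. Thus, for every pilot sample,
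$$\int\|y-\mu\|^2q(y)\,dy\le6\varepsilon^2.$$

To sample from $Q_P$, draw the pilot and then $y\sim q$. Replace $y$ by $\hat\mu$ if $\|y-\hat\mu\|>\rho$, and project the result onto the unit ball. Since $\mathbb E\|\hat\mu-\mu\|^2\le1/m$, the expected error is at most
$$\sqrt6\,\varepsilon+\frac{\mathbb E\big[\|\hat\mu-\mu\|\,\|y-\hat\mu\|\big]}\rho\le\sqrt6\,\varepsilon+\frac{1+\sqrt6}{m\rho}\le6\varepsilon.$$

*Step 2: the realization.* Given the pilot, draw the following independently: a point $Y$ uniform in the ball $\mathcal B$ of radius $\rho$ about $\hat\mu$; vectors $\omega,\omega'\sim N(0,2s^2I_n)$; and $J\sim\text{Poisson}(m)$ fresh scenarios. Put $\mathcal A=\operatorname{vol}(\mathcal B)(2s^2/\pi)^{n/2}$ and
$$U=\mathcal A\,\chi(\omega)\chi(\omega')\operatorname{Re}\Big[e^{-\mathrm i\langle\omega-\omega',Y\rangle}\prod_{j=1}^J\Big(1+\frac{\mathrm i\,(c_\omega-c_{\omega'})(W_j)}m\Big)\Big].$$
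Given $\omega,\omega'$, the product has expectation $e^{\mathrm i(\vartheta(\omega)-\vartheta(\omega'))}$. Also $\sqrt{\phi_s}=(8\pi s^2)^{n/4}\phi_{\sqrt2s}$. Expanding the square in (9) therefore shows that
$$\mathbb E[U\,a(Y)\mid\text{pilot}]=\int_{\mathcal B}a\,q.$$

Toss a fair coin. On heads, return the projection of $Y$ onto the unit ball, with weight $\Lambda=2U$. On tails, return $\hat\mu$ with weight $\Lambda=2(1-U)$. This realizes $Q_P$ exactly.

*Step 3: the cost.* The unit ball has volume at most $(2\pi e/n)^{n/2}$, so
$$\mathcal A\le(2\sqrt e\,K/n)^n\le e^{2K}.$$

Condition on $\omega,\omega'$, which are independent of the pilot. Let $v$ and $\hat v$ be the true and pilot means of $(c_\omega-c_{\omega'})^2\in[0,4b^2]$. The squared modulus of the Poisson product has expectation $e^{v/m}$. Moreover, $\chi(\omega)\chi(\omega')\ne0$ forces $\hat v\le16s^2$. Hence
$$\mathbb E[U^2\mid\omega,\omega']\le16\mathcal A^2\,e^{v/m}\,\mathbb P(\hat v\le16s^2).$$
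If $v\le32s^2$, then $e^{v/m}\le e^{32K}$. Otherwise, the Chernoff bound gives
$$\mathbb P(\hat v\le16s^2)\le\mathbb P(\hat v\le v/2)\le e^{-mv/(32b^2)}\le e^{-v/m}.$$
Consequently $\mathbb EU^2\le16e^{36K}$. Since $K\ge1$, we conclude that $\mathbb E\Lambda^2\le4+6\,\mathbb EU^2\le e^{41K}$. ∎

### Proof of Lemma 5

By using only $n'$ coordinates, we may assume $n=n'\le D$. For a polytope $X$ in the unit ball, put $S(\theta)=\max_{x\in X}\langle x,\theta\rangle/\sqrt n$. This function is positively homogeneous and satisfies $|S(\theta)|\le\|\theta\|_\infty$.

*Step 1: low degree.* We find $X\ni0$ and an integer $J\in[n/200,n]$ such that $S$ has uniform distance at least $1/4$ on $[-1,1]^n$ from all polynomials of total degree at most $J$.

For $n<100$, take $J=1$ and the segment with endpoints $\pm\mathbf 1/\sqrt n$. The values of $S$ at $-\mathbf 1,0,\mathbf 1$ are $1,0,1$, which proves the claim.

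For $n\ge100$, take $J=\lfloor n/100\rfloor$. A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^n$ of size at least $e^{n/8}$, with pairwise inner products at most $n/2$. Polynomials of degree at most $J$ span a space of dimension at most $(100e)^{n/100}<e^{n/8}$ on $\{\pm1\}^n$. Hence some nonzero signed measure on $\mathcal C$ annihilates them. Normalize its positive and negative parts to have mass one, and let $\mathcal C_+$ be the support of the positive part. Take
$$X=\operatorname{conv}\Big(\{0\}\cup\frac{\mathcal C_+}{\sqrt n}\cup\frac{\mathcal C}{2\sqrt n}\Big).$$
Then $S=1$ on $\mathcal C_+$ and $S=1/2$ on the rest of $\mathcal C$. The signed measure has total variation $2$ and integrates $S$ to $1/2$. This proves the claim.

*Step 2: degree $D$.* We use two classical inequalities [24]. A univariate polynomial $u$ of degree at most $D$, with maximum modulus $u_{\max}$ on $[-1,1]$, satisfies
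$$|u'(t)|\le\frac{Du_{\max}}{\sqrt{1-t^2}},\qquad|u^{(j)}(0)|\le D^ju_{\max}.$$
The first is Bernstein's inequality. The second follows from V. A. Markov's coefficient bound.

Put $\rho=J/(200D)$. Suppose that a polynomial $\Phi$ of degree at most $D$ satisfies
$$|S(\theta)-\Phi(\theta)|\le\eta\,(\rho+\|\theta\|_\infty)\quad\text{on }[-1,1]^n. \tag{10}$$
We show that $\eta\ge1/16$, and may assume $\eta\le1$.

Fix $\theta$ in the cube, and let $u(t)=(\Phi(t\theta)-\Phi(0))/t$. Then $|u(t)|\le2+2\rho/|t|$, which is at most $2+8D\rho$ for $|t|\ge1/(4D)$. For smaller $|t|$, Bernstein's inequality gives $|u(t)|\le2+8D\rho+u_{\max}/2$. Hence $u_{\max}\le4+16D\rho\le5J$.

Let $\Phi_J$ consist of the terms of $\Phi$ of degree at most $J$. The coefficient bound gives
$$|\Phi(\rho\theta)-\Phi_J(\rho\theta)|\le5J\rho\sum_{j\ge J}\frac{(D\rho)^j}{j!}\le5J\rho\sum_{j\ge J}\Big(\frac e{200}\Big)^j\le\frac\rho8.$$
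By homogeneity of $S$, the polynomial $\rho^{-1}\Phi_J(\rho\theta)$ is within $2\eta+1/8$ of $S(\theta)$ on the cube. Step 1 now gives $\eta\ge1/16$.

*Step 3: the priors.* Apply the Hahn–Banach and Riesz theorems in the weighted uniform norm of (10). They give a signed measure $\lambda$ on the cube that annihilates polynomials of degree at most $D$ and satisfies
$$\int(\rho+\|\theta\|_\infty)\,d|\lambda|=1,\qquad\int S\,d\lambda\ge\frac1{16}.$$
The measures $\rho\lambda_-$ and $\rho\lambda_+$ have equal mass, at most $1/2$. Complete each to a probability measure by an atom at zero, and rescale $\theta$ by $a$. Call the results $\nu_0$ and $\nu_1$, respectively. They are supported on $[-a,a]^n$, have equal moments through degree $D$, and satisfy
$$\int\|\theta\|_\infty\,d\nu_i\le a\rho,\qquad\int S\,d(\nu_1-\nu_0)\ge a\rho/16.$$

Let $F(x,w)=-\langle x,w\rangle$ and $P_\theta(W=\pm e_i)=(1\pm\theta_i)/(2n)$, where $e_i$ is the $i$th unit vector. Then
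$$V(P_\theta)=-S(\theta)/\sqrt n,\qquad A(\theta)\le\|\theta\|_\infty/\sqrt n.$$
Parts (1) and (2) follow with $\Delta=a\rho/\sqrt n$. Finally, writing $\nu=\nu_1-\nu_0$,
$$\mathbb E_{P_0}(\mathcal L_1-\mathcal L_0)^2=\iint\Big(1+\frac{\langle\theta,\theta'\rangle}n\Big)^m\,d\nu(\theta)\,d\nu(\theta').$$
In the binomial expansion, the terms with $j\le D$ vanish. Each remaining term is at most $4\binom mja^{2j}$. This proves (3). ∎
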